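\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\Ld}{\mathcal L}
\newcommand{\Ch}{\mathcal C}
\newcommand{\R}{\mathcal R}
\newcommand{\x}{{\bf x}}
\newcommand{\e}{{\bf e}}

\title{\bf On the Herdability of Single-Leader Trees\\ of Depth at Most Two: A Proof by Horner's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear time-invariant system is herdable if its input can bring all state variables above any positive threshold at the same time. De Pasquale and Valcher characterised the herdable pairs $(A,B)$ whose graph $\G(A)$ is a signed, weighted, undirected tree with a single leader and with all followers within distance two of it. We prove their characterisation by means of one scalar recursion: in discrete time, every branch of the tree evaluates, by Horner's rule, two polynomials whose coefficients the leader chooses freely. No reduction of the pair and no rank computation is needed. Their sufficient conditions for deeper trees and for balanced directed graphs (with the relevant leader-to-follower distances finite) are also derived, from one short lemma.
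\end{abstract}

\section{Introduction}\label{s1}

When a network of agents is driven through a few of its members, the goal is often to make every agent's state large enough, and the exact values do not matter. Concentrations, population sizes and shares of a vote are typical examples. Controllability asks for more than such tasks need. The appropriate property is herdability \cite{RES18,RES19}, which only requires that all state variables can be pushed above a positive threshold together. The question is of interest when some interactions are antagonistic, because an input that raises one state may then lower another.

In \cite{RES18,RES19} herdability is shown to be equivalent to the presence of a strictly positive vector in the controllable subspace, and it is related to the signs of the walks in the network. In \cite{SCK} sufficient conditions are obtained from short walks and for acyclic graphs, while \cite{SK} makes use of graph partitions. In \cite{PT} a theorem of the alternative and layered graphs are used to ask whether some choice of weights makes a given sign pattern herdable. The work closest to ours is that of De Pasquale and Valcher \cite{DV21,DV}. Besides sufficient conditions for balanced graphs and for trees, they obtain a necessary and sufficient condition for undirected trees whose followers lie within distance two of a single leader. This characterisation, stated in \cite{DV21} and proved in \cite[Proposition 11]{DV}, is what we regard as the main result of \cite{DV}.

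The only proof of it that we know is the original one, which has three stages. The leader is removed by an induction on block matrix powers \cite[Proposition 16]{DV}. The herdability of diagonal pairs is then settled, by a left eigenvector in one direction and by a Vandermonde factorisation in the other \cite[Lemma 18]{DV}. Finally, the factorisation is carried over to the second layer of the tree by an analysis of nonzero patterns.

Here we replace the three stages by a single computation. Herdability does not depend on whether time is continuous or discrete, so we may run the system in discrete time. A neighbour $i$ of the leader then obeys
\[
x_i(t)=a_i\,x_1(t-1)+\lambda_i\,x_i(t-2),
\]
where $a_i$ and $\lambda_i$ are constants and the leader's state $x_1$ is a free signal. This is Horner's rule for evaluating a polynomial at $\lambda_i$. It lists all reachable states, and both directions of the characterisation are read off from their signs. The only further fact required is that a polynomial can be given arbitrary signs at finitely many points.

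Section \ref{s2} fixes the notation and recalls the basic herdability test. Section \ref{s3} gives a common proof of the conditions of \cite{DV} for balanced directed graphs, with a finiteness requirement on distances made explicit. Section \ref{s4} deals with trees. Its main item is the proof of Proposition \ref{main}, which depends on Section \ref{s2} only. Section \ref{s5} concludes, and the Appendix recalls why the basic test holds.

Propositions \ref{clusters}, \ref{two}, \ref{layers} and \ref{main} are due to De Pasquale and Valcher. So is the view of the leaders' states as inputs, which appears in \cite[Remark 17]{DV} as an interpretation of their reduction. Horner's rule and the construction of a polynomial from its sign changes are classical. Lemma \ref{walks} is a variant of the triangular arguments in \cite[Lemma 3]{RES19} and \cite[Lemma 14]{DV}. Our contribution is the proof of Proposition \ref{main}, together with the minimum herding time that it yields for those trees (Remark \ref{time}).

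\section{Preliminaries and the herdability test for a pair $(A,B)$}\label{s2}

We write $[k,n]$ for $\{k,k+1,\dots,n\}$, $\e_i$ for the $i$-th canonical vector, and ${\bf 1}_n$ for the vector of $n$ ones. The entries of a matrix $A$ are $[A]_{ij}$ and those of a vector $\x$ are $x_i$. A vector is \emph{strictly positive}, written $\x\gg0$, when every entry is positive.

The graph $\G(A)$ of $A\in\mathbb R^{n\times n}$ has node set $[1,n]$, and an arc of weight $[A]_{ij}$ from $j$ to $i$ whenever $[A]_{ij}\neq0$. It is regarded as undirected if $A=A^\top$. The \emph{weight} of a walk is the product of the weights of its arcs, and its \emph{sign} is the sign of this product. Thus $[A^d]_{ij}$ is the total weight of the walks of length $d$ from $j$ to $i$. A shortest walk from $j$ to $i$ is called a \emph{minimum walk}. Its length is the \emph{distance} $d(j,i)$, which is $+\infty$ if no walk exists.

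The graph is \emph{clustering balanced}, with clusters $\V_1,\dots,\V_k$, $k\ge2$, if these sets partition the nodes, the arcs inside a cluster are positive, and the arcs between clusters are negative. For $k=2$ it is called \emph{structurally balanced}.

In Sections \ref{s3} and \ref{s4}, $B$ is a \emph{selection matrix}: its columns are the vectors $\e_\ell$, $\ell\in\Ld$, for a set $\Ld$ of $m<n$ nodes. These nodes are the \emph{leaders}, and the others are the \emph{followers}.

\begin{definition}[\cite{RES19,DV}]
Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ describe either the system $\dot\x(t)=A\x(t)+B{\bf u}(t)$ or the system
\begin{equation}\label{dt}
\x(t+1)=A\x(t)+B{\bf u}(t).
\end{equation}
The pair $(A,B)$ is \emph{herdable} if, whatever $\x(0)$ and $h>0$ are given, some input achieves $\x(T)\ge h{\bf 1}_n$ at some time $T>0$.
\end{definition}

We say that \eqref{dt} \emph{starts at rest} if $\x(0)=0$. We then set $\x(t)=0$ and ${\bf u}(t)=0$ for $t<0$, so that \eqref{dt} holds for all integers $t$. The following test is standard (see \cite[Corollary 1]{RES19} and the Appendix), and it is also the starting point of \cite{DV}.

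\begin{proposition}\label{test}
In either time domain, the following are equivalent:
\begin{itemize}
\item[a)] the pair $(A,B)$ is herdable;
\item[b)] the image of $\R:=[\,B\ \ AB\ \ \cdots\ \ A^{n-1}B\,]$ contains a strictly positive vector;
\item[c)] system \eqref{dt}, started at rest, can reach a strictly positive state.
\end{itemize}
\end{proposition}

\section{Herdability of pairs $(A,B)$ with $\G(A)$ a balanced directed graph}\label{s3}

All the sufficient conditions to be proved rest on one mechanism: a leader can raise the followers around it, provided that those at the same distance respond with the same sign.

\begin{lemma}\label{walks}
Let $B$ be a selection matrix. Suppose that for every follower $i$ there are a leader $\ell$, with $r:=d(\ell,i)<+\infty$, and signs $\sigma_1,\dots,\sigma_r\in\{-1,1\}$ with the following property: for $d\in[1,r]$, every minimum walk of length $d$ from $\ell$ to a follower has sign $\sigma_d$. Then $(A,B)$ is herdable.
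\end{lemma}

\begin{proof}
Fix a follower $i$ and consider
\[
{\bf y}:=\sum_{d=1}^{r}\sigma_d\,\varepsilon^d A^d\e_\ell\in{\rm Im}(\R).
\]
Let $j$ be a follower and put $d=d(\ell,j)$. If $d>r$, then $y_j=0$. Otherwise $y_j$ is a polynomial in $\varepsilon$ whose lowest coefficient is $\sigma_d[A^d]_{j\ell}>0$. For small $\varepsilon>0$, therefore, ${\bf y}$ is nonnegative on the followers and positive at $i$. Summing these vectors over $i$ and adding a large multiple of $B{\bf 1}_m$ gives a strictly positive vector of ${\rm Im}(\R)$.
\end{proof}

The next two statements are Propositions 3 and 4 of \cite{DV}. In the first the leaders form one cluster, and in the second they are spread over two.

\begin{proposition}\label{clusters}
Let $\G(A)$ be clustering balanced, with clusters $\V_1,\dots,\V_k$, and let $\Ld=\V_1$. Suppose that each $i\in\V_p$, $p\in[2,k]$, has a leader $\ell$ such that $d(\ell,i)$ is finite and smaller than $d(\ell,j)$ for all $j\notin\V_1\cup\V_p$. Then $(A,B)$ is herdable.
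\end{proposition}

\begin{proof}
A walk from $\ell$ of length at most $d(\ell,i)$ stays in $\V_1\cup\V_p$. If it ends at a follower, it changes cluster an odd number of times and is negative. Apply Lemma \ref{walks} with all $\sigma_d=-1$.
\end{proof}

\begin{proposition}\label{two}
Let $\G(A)$ be structurally balanced, with leaders in both clusters. Suppose that each follower $i$ has a leader $\ell$ in its own cluster such that $d(\ell,i)$ is finite and smaller than $d(\ell,j)$ for all followers $j$ in the other cluster. Then $(A,B)$ is herdable.
\end{proposition}

\begin{proof}
A walk from $\ell$ to a follower, of length at most $d(\ell,i)$, ends in the cluster of $\ell$. It therefore changes cluster an even number of times and is positive. Apply Lemma \ref{walks} with all $\sigma_d=1$.
\end{proof}

\begin{remark}
The finiteness of $d(\ell,i)$ is implicit in \cite{DV}, whose proofs use the power $A^{d(\ell,i)}$. It follows from the strict inequality as soon as there is a node $j$ to compare with. When there is none, as in Proposition \ref{clusters} with $k=2$, it cannot simply be omitted: the matrix $A=0$ would satisfy the remaining hypotheses.
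\end{remark}

\section{Herdability of pairs $(A,B)$ with $\G(A)$ a tree rooted at the only leader}\label{s4}

This section is devoted to the following setting.

\medskip
\noindent{\bf Assumption}: $A=A^\top$, the undirected graph $\G(A)$ is a tree (in particular, $A$ has zero diagonal), and $B=\e_1$. We denote by $\F_d$ the set of nodes at distance $d$ from the leader, so that $\F_0=\{1\}$.
\medskip

We begin with the sufficient condition of \cite[Proposition 6]{DV}, which applies at any depth.

\begin{proposition}\label{layers}
Let $(A,B)$ satisfy the Assumption. If, for each $d$, the edges between $\F_d$ and $\F_{d+1}$ share one sign, then $(A,B)$ is herdable.
\end{proposition}

\begin{proof}
The sign of a minimum walk from the leader depends only on its length, so Lemma \ref{walks} applies.
\end{proof}

Suppose now that every follower lies in $\F_1\cup\F_2$, where $\F_2$ may be empty. For $i\in\F_1$, let $\Ch_i$ be the (possibly empty) set of its neighbours in $\F_2$. Since $\G(A)$ is a tree, each node of $\F_2$ belongs to exactly one $\Ch_i$. Put
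\[
a_i:=[A]_{i1}\ne0,\qquad b_v:=[A]_{vi}\ne0\quad(v\in\Ch_i),\qquad \lambda_i:=\sum_{v\in\Ch_i}b_v^2 .
\]
In the block notation of \cite{DV}, the $a_i$ are the entries of $A_{21}$, the $b_v$ are the nonzero entries of $A_{32}$, and the $\lambda_i$ are the diagonal entries of $A_{23}A_{32}$. The next statement is thus exactly \cite[Proposition 11]{DV}.

\begin{proposition}\label{main}
Let $(A,B)$ satisfy the Assumption, with all followers within distance $2$ of the leader. Then $(A,B)$ is herdable if and only if, for all $i,j\in\F_1$ (possibly equal) with $\lambda_i=\lambda_j$,
\begin{itemize}
\item[i)] $a_i$ and $a_j$ have the same sign;
\item[ii)] the weights $b_v$, $v\in\Ch_i\cup\Ch_j$, if any, all have the same sign.
\end{itemize}
\end{proposition}

\begin{proof}
We use Proposition \ref{test} c), so let \eqref{dt} start at rest. The input $u(t)$ appears only in the equation for $x_1(t+1)$, with coefficient $1$. Choosing the input is therefore the same as choosing the values $x_1(1),x_1(2),\dots$ at will. For $i\in\F_1$ and $v\in\Ch_i$, the other equations read
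\begin{align*}
x_v(t)&=b_v\,x_i(t-1),\\
x_i(t)&=a_i\,x_1(t-1)+\sum_{w\in\Ch_i}b_w\,x_w(t-1)
      =a_i\,x_1(t-1)+\lambda_i\,x_i(t-2).
\end{align*}
Iterating the last equality back to rest, we find at any time $T\ge1$
\begin{equation}\label{states}
x_i(T)=a_i\,f(\lambda_i),\qquad x_v(T)=a_ib_v\,g(\lambda_i),
\end{equation}
where $f$ and $g$ are the polynomials
\begin{equation}\label{fg}
f(z):=\sum_{k\ge0}x_1(T-1-2k)\,z^k,\qquad g(z):=\sum_{k\ge0}x_1(T-2-2k)\,z^k .
\end{equation}
The number $x_1(T)$ and the coefficients of $f$ and $g$ are values of $x_1$ at different times. By taking $T$ large we can thus obtain $x_1(T)=1$ together with any two polynomials. Hence $(A,B)$ is herdable if and only if there are real polynomials $f,g$ with
\begin{equation}\label{signs}
a_i\,f(\lambda_i)>0\quad(i\in\F_1),\qquad a_ib_v\,g(\lambda_i)>0\quad(i\in\F_1,\ v\in\Ch_i).
\end{equation}

If \eqref{signs} holds, then $a_i$ has the sign of $f(\lambda_i)$, and each $b_v$, $v\in\Ch_i$, has the sign of $f(\lambda_i)g(\lambda_i)$. These signs depend only on $\lambda_i$, which gives i) and ii).

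Conversely, if i) and ii) hold, then \eqref{signs} prescribes one sign for $f$, and at most one for $g$, at each of the distinct points $\lambda_i$. Every such prescription is met by a polynomial: take one linear factor vanishing between each two consecutive points with opposite prescribed signs, and multiply the product of these factors by $1$ or $-1$.
\end{proof}

If $\F_2=\emptyset$, all the $\lambda_i$ vanish. So a star led from its centre is herdable exactly when its edges share one sign, which is \cite[Proposition 10]{DV}.

\begin{remark}\label{time}
The proof also shows how many steps are needed. In the setting of Proposition \ref{main}, assume i), ii) and $\F_2\ne\emptyset$. List the numbers $a_i$ by increasing $\lambda_i$, and let $r_1$ be the number of sign changes in this list. Define $r_2$ in the same way from the numbers $a_ib_v$, $v\in\Ch_i$. Then the earliest time at which \eqref{dt}, started at rest, can be in a strictly positive state is
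\[
T_{\min}=\max\{2r_1+2,\ 2r_2+3\}.
\]
Indeed, by \eqref{fg}, the nonzero polynomials available at time $T$ are those with $2\deg f+2\le T$ and $2\deg g+3\le T$. Condition \eqref{signs} forces $f$ and $g$ to be nonzero and to have at least $r_1$ and $r_2$ real roots, respectively. The polynomials constructed in the proof have exactly these degrees.
\end{remark}

\begin{example}
Take
\[
A=\begin{bmatrix}0&1&-1&0\\ 1&0&0&0\\ -1&0&0&1\\ 0&0&1&0\end{bmatrix},\qquad B=\e_1 .
\]
Here $a_2=1$, $a_3=-1$, $b_4=1$, $\lambda_2=0$ and $\lambda_3=1$. Proposition \ref{layers} does not apply, but \eqref{signs} is satisfied by $f(z)=1-2z$ and $g(z)=-1$. With $T=4$, formula \eqref{fg} asks the leader to take the values $-2,-1,1$ at times $1,2,3$, and we choose $x_1(4)=1$. The corresponding inputs $u(0),\dots,u(3)$ are $-2,-1,5,3$, and they give $\x(4)={\bf 1}_4$. Since $r_1=1$ and $r_2=0$, no strictly positive state can be reached sooner.
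\end{example}

\section{Conclusions}\label{s5}

For an undirected tree of depth at most two with a single leader, the reachable states of the followers are given by \eqref{states}, where $f$ and $g$ are arbitrary polynomials. The characterisation of De Pasquale and Valcher says that neither polynomial is asked to take two different signs at one point. Counting sign changes gives the minimum number of steps from rest. In a deeper tree a branch is in general no longer described by one number $\lambda_i$, and for such trees only a sufficient condition has been proved here.

\section*{Appendix}

For completeness we recall the argument of \cite{RES19} for the basic test.

\begin{proof}[Proof of Proposition \ref{test}]
In both time domains, the states reachable from $\x(0)=0$ at time $T$ lie in ${\rm Im}(\R)$, and they fill this subspace when $T=n$ \cite{Kailath}. For \eqref{dt}, this follows from $\x(T)=\sum_{k=0}^{T-1}A^kB{\bf u}(T-1-k)$ and the Cayley--Hamilton theorem. Hence b) and c) are equivalent, and a) implies b) on taking $\x(0)=0$. Conversely, let ${\bf y}\gg0$ belong to ${\rm Im}(\R)$, and let ${\bf w}$ be the state to which a given $\x(0)$ evolves at time $n$ under zero input. By linearity, ${\bf w}+c\,{\bf y}$ can be reached from $\x(0)$ for every real $c$, and ${\bf w}+c\,{\bf y}\ge h{\bf 1}_n$ when $c$ is large. So b) implies a).
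\end{proof}

\end{document}
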